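\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathbb{P}}

\title{\Large Size Control for Linear Programming Confidence Bands under Shape Restrictions: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof of the coverage theorem of Chiang, Kato, Sasaki and Ura (2021) for their linear programming confidence region. The test statistic and its bootstrap version are each compared with the maximum of independent absolute normal variables. This requires only Taylor expansion, Chernoff bounds and moment calculations. No high-dimensional central limit theorem, anti-concentration theorem, matrix concentration inequality or result on series estimation is imported. The proof covers every growth rate of the sieve dimension that the theorem permits, including rates that the original estimates do not reach, and it dispenses with several of the original assumptions.
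\begin{description}
\item[Keywords:] confidence band, Lindeberg method, multiplier bootstrap, shape restriction, sieve, studentization.
\item[JEL Classification:] C12, C14
\end{description}
\end{abstract}

\section{Introduction}

Confidence bands under shape restrictions can be computed by linear programming. \citet{CKSU}, henceforth CKSU, achieve this by inverting a studentized sup-norm test for $k$ sieve coefficients. Their main result, Theorem 2, says that the resulting region has asymptotic coverage at least $1-\alpha$. In this paper, we prove that theorem from first principles and under fewer assumptions.

A large literature studies maxima of high-dimensional sums. \citet{CCK} allow general covariance matrices, and \citet{CCKK} and \citet{LM} obtain sharper rates. \citet{WGZ} treat sums that are normalized coordinate by coordinate. \citet{CLX} derive extreme value limits for means transformed by an estimated precision matrix. The feature that matters here is that the sum is multiplied by the inverse square root of a full, unregularized covariance estimate, computed from the residuals of the same sample.

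The closest work is the proof in CKSU, which is the only earlier proof we know. It combines the central limit theorem of \citet{CCK}, Nazarov's inequality, the matrix Khinchin and Rudelson inequalities, and the variance estimation theorem of \citet{BCCK}. We use none of these. That proof also leaves a gap in the treatment of the studentization error, which we describe in Section \ref{sec:size} and close.

Our argument rests on three observations. First, the standardized score has identity covariance. Its Gaussian counterpart therefore has independent coordinates, so anti-concentration is a one-dimensional calculation and a single pass of Lindeberg replacement proves the limit theorem. Second, given the data, the bootstrap vector has \emph{exactly} identity covariance. The same limit theorem applies to it directly, without passing through an infeasible bootstrap. Third, if the sample is cut into four blocks, the studentization error is essentially a sum of four vectors of bounded length, each of which ignores one block. Such a vector has few non-negligible coordinates, and three quarters of the data do not suffice to place them where the score is largest.

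The individual devices are classical. The replacement method is due to \citet{Lindeberg}. The use of derivatives that vanish away from the boundary of a rectangle follows \citet{CCK}, and \citet{WGZ} combine replacement with exponential tilting. Our benchmark quantiles are those of \citet{Sidak}. We also use the trace moment method \citep[see][]{Tropp} and the integral formula for a matrix square root \citep[see][]{Bhatia}. The block argument is in the spirit of decoupling \citep{dlPG}, and of the asymptotic independence of maxima and low-order U-statistics \citep{HXWP}. The reduction of coverage to a test of the sieve coefficients is taken from CKSU.

Section \ref{sec:method} recalls the confidence region, Section \ref{sec:size} states the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} derives the theorem from three lemmas, which Appendix \ref{app:lemmas} proves.

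The observations $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d.\ copies of $(Y,X)$, and $E_n$ is the sample average. Their law, the basis and its dimension $k\ge2$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and matrix square roots are symmetric. The relation $x\lesssim y$ means that $x\le Cy$ for all large $n$, with $C$ independent of $n$.

\section{Inference Method}\label{sec:method}

Everything in this section is due to CKSU. Let $g_0(x)=E[Y\mid X=x]$, and let $\mathbf A_0,\mathbf A_1$ be known linear operators. The target is the function $\theta_0=\mathbf A_0g_0$ on a set $\mathcal W_0$. The maintained shape restriction is $\mathbf A_1g_0\le0$ on a set $\mathcal W_1$. For basis functions $p=(p_1,\dots,p_k)^T$, put
\begin{gather*}
Q=E[p(X)p(X)^T],\qquad \bar\beta=Q^{-1}E[p(X)Y],\\
u=Y-p(X)^T\bar\beta,\qquad \Omega=E[u^2p(X)p(X)^T].
\end{gather*}
Thus $E[p(X)u]=0$.

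\begin{assumption}[Approximation error bounds]\label{as:approx}
For $j=0,1$, a known function $\delta_j$ satisfies $|\mathbf A_j(g_0-p^T\bar\beta)|\le\delta_j$ on $\mathcal W_j$.
\end{assumption}

Let $\hat u_i$ be the least squares residuals of $Y_i$ on $p(X_i)$, and let $\hat\Omega=E_n[\hat u^2p(X)p(X)^T]$. Draw i.i.d.\ Rademacher signs $\eta_i$ independently of the data. For $\alpha\in(0,1)$, the critical value $cv$ is the $(1-\alpha)$ quantile, given the data, of $\|\hat\Omega^{-1/2}E_n[\eta\hat u\,p(X)]\|_\infty$. The region $CR_\theta$ consists of the functions $\theta$ for which some $\beta\in\mathbb R^k$ satisfies
\begin{equation}\label{eq:CR}
\begin{gathered}
\|\hat\Omega^{-1/2}E_n[p(X)(Y-p(X)^T\beta)]\|_\infty\le cv,\\
|\mathbf A_0(p^T\beta)-\theta|\le\delta_0\ \text{ on }\mathcal W_0,\qquad
\mathbf A_1(p^T\beta)\le\delta_1\ \text{ on }\mathcal W_1.
\end{gathered}
\end{equation}
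If a required inverse does not exist, the region may be defined arbitrarily.

\section{Size Control}\label{sec:size}

Let $\xi_k=\sup_x\|p(x)\|$, where $x$ ranges over the support of $X$.

\begin{assumption}\label{as:main}
For some constant $\nu>2$:
(a) the eigenvalues of $Q$ and $\Omega$ lie in a fixed compact subset of $(0,\infty)$;
(b) $\sup_xE[|u|^\nu\mid X=x]=O(1)$;
(c) $(\xi_k^2/n)(n^{2/\nu}\log k+k)=O(1)$.
\end{assumption}

Assumption 2 of CKSU implies this assumption. Part (a) is their part (a). Part (b) holds because their (c)-(i) bounds the conditional $\nu$-th moment of $Y-g_0(X)$, while their (c)-(ii) and (c)-(iv) give $\sup_x|g_0(x)-p(x)^T\bar\beta|=O(1)$. Part (c) is equivalent to the last condition in their (c)-(iv). We do not use their (b) or (c)-(iii). The following result therefore contains their Theorem 2. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
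Under Assumptions \ref{as:approx} and \ref{as:main},
$$
\liminf_{n\to\infty}\PP(\theta_0\in CR_\theta)\ge1-\alpha.
$$
\end{theorem}

The delicate term is the studentization error $R=(\hat\Omega^{-1/2}-\Omega^{-1/2})S$, where $S=\sqrt n\,E_n[p(X)u]$. In this scaling, the proof in CKSU needs $R$ to change the sup-norm by at most $1/\log k$ with probability tending to one. The bound it supplies is $O_P(n^{1/\nu}\xi_k^2\sqrt{\log k/n})$. This rate diverges when $\xi_k^2\asymp k\asymp\sqrt n$, a case that their assumptions allow for $\nu>4$.

The difficulty is not merely a loose bound. Let $X$ be uniform on $[0,1]$, and let $p$ be the orthonormal trigonometric basis with $p_1=1$ and odd $k\sim\sqrt n$, so that $\|p(x)\|^2=k$. Let $Y=u$ be independent of $X$, with a fixed bounded law of mean zero, variance one and $E[u^3]\ne0$. Then $\Omega=I_k$, and the expansion of $R$ contains the term $-\frac12(E_n[u^2p(X)p(X)^T]-I_k)S$. Its first coordinate has mean $-kE[u^3]/(2\sqrt n)$, which does not tend to zero. We therefore show only that $R$ is negligible at the coordinates that determine the maximum.

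\section{Conclusion}\label{sec:conclusion}

Coverage of the CKSU region follows from an eigenvalue condition, a conditional moment bound and a single rate condition. Because the statistic is standardized by the full covariance matrix, both it and its bootstrap version can be compared with one explicit distribution by elementary means.

\appendix
\section*{Appendix}

\section{Proof for the Result in the Main Text}\label{app:main}

\subsection{Notation}

Put $L=\log k$ and $\rho=\xi_k^2/n+n^{2/\nu-1}$. Assumption \ref{as:main} gives $k\lesssim\tr Q\le\xi_k^2\lesssim n^{1-2/\nu}$ and $k\xi_k^2\lesssim n$. Hence $k\le n$ for large $n$, and
\begin{equation}\label{eq:rho}
k\rho\lesssim1,\qquad \rho\lesssim n^{-c_0},\qquad c_0=\min\{2/\nu,\,1-2/\nu\}>0.
\end{equation}
In particular, any positive power of $\rho$ absorbs any power of $\log n$.

Let $\phi_i=p(X_i)/\sqrt n$ and $\psi_i=u_i\phi_i$, so that $\|\phi_i\|^2\le\rho$ and $S=\sum_i\psi_i$. For $N\subset\{1,\dots,n\}$, write $S_N=\sum_{i\in N}\psi_i$. Define
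$$
\hat Q=\sum_i\phi_i\phi_i^T,\qquad \tilde\Omega=\sum_i\psi_i\psi_i^T,\qquad e_i=\phi_i^T\hat Q^{-1}S.
$$
Then $\hat u_i=u_i-e_i$ and $\hat\Omega=\sum_i\hat u_i^2\phi_i\phi_i^T$. Finally, let $Z=\Omega^{-1/2}S$ and $T=\|\hat\Omega^{-1/2}S\|_\infty=\|Z+R\|_\infty$.

Let $H$ be the distribution function of the absolute value of a standard normal variable, and define $t_a$ by $H(t_a)^k=a$. For fixed $0<a<b<1$, uniformly in $k\ge2$,
\begin{equation}\label{eq:quantile}
t_a=\sqrt{2L}+O(1),\qquad e^{-t_a^2/2}\lesssim\sqrt L/k,\qquad t_b-t_a\gtrsim L^{-1/2}.
\end{equation}
The first two relations follow from $1-H(t_a)=1-a^{1/k}\asymp1/k$ and Mills' ratio, $1-H(t)\asymp e^{-t^2/2}/(1+t)$. The third then follows from
$$
(b-a)/k\le b^{1/k}-a^{1/k}=H(t_b)-H(t_a)\le(t_b-t_a)e^{-t_a^2/2}.
$$

\subsection{Proof of Theorem \ref{thm:main}}

We use three lemmas. The first serves for both the statistic and the bootstrap.

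\begin{lemma}\label{lem:clt}
Fix $C,c>0$. Let $2\le k\le n$, and let $v_1,\dots,v_n$ be independent centered random vectors in $\mathbb R^k$ with $\sum_iE[v_iv_i^T]=I_k$. Suppose that $\max_{i,j}|v_{ij}|\le C$ and $\max_j\sum_iE[v_{ij}^4]\le Cn^{-c}$. Then, uniformly over all such $k$ and $(v_i)$,
$$
\sup_{t\ge0}\Big|\PP\Big(\Big\|\sum_iv_i\Big\|_\infty\le t\Big)-H(t)^k\Big|\to0\qquad\text{as }n\to\infty.
$$
\end{lemma}

The other two lemmas assume the bound
\begin{equation}\label{eq:bounded}
|u|\lesssim n^{1/\nu}\quad\text{almost surely},
\end{equation}
which we will remove by truncation.

\begin{lemma}\label{lem:moments}
Under Assumption \ref{as:main} and \eqref{eq:bounded}, the following hold.
\begin{enumerate}
\item[(i)] $\|\psi_i\|\lesssim1$ and $\|nE[(1+|u_1|)^4\|\phi_1\|^2\phi_1\phi_1^T]\|\lesssim\rho$.
\item[(ii)] Uniformly over nonrandom sets $N$ and nonrandom matrices $B$ with $\|B\|\lesssim1$,
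$$
E\sum_i(\phi_i^TBS_N)^4\lesssim1,\qquad E\max_i|\phi_i^TBS_N|\lesssim\sqrt\rho\,\log n.
$$
\item[(iii)] $\|\hat Q-Q\|$ and $\max_i|e_i|$ are $O_P(\rho^{1/4})$, while $\|\tilde\Omega-\Omega\|$ and $\|\hat\Omega-\Omega\|$ are $o_P(L^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:student}
Under Assumption \ref{as:main} and \eqref{eq:bounded}, $\PP(\|Z\|_\infty\le t_a)\to a$ for each $a\in(0,1)$, and
$$
T=\|Z\|_\infty+o_P(L^{-1/2}).
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Assumption \ref{as:approx} and the shape restriction, the pair $(\theta,\beta)=(\theta_0,\bar\beta)$ satisfies the second line of \eqref{eq:CR}. For this pair, the first line reads $T\le\sqrt n\,cv$. It thus suffices to show that $\liminf\PP(T\le\sqrt n\,cv)\ge1-\alpha$.

\emph{Step 1: bounded errors.} Assume \eqref{eq:bounded}, and fix $0<a<b<1-\alpha$. Put $v_i=\hat\Omega^{-1/2}\hat u_i\phi_i$, so that $\sqrt n\,cv$ is the conditional $(1-\alpha)$ quantile of $\|\sum_i\eta_iv_i\|_\infty$. By construction $\sum_iv_iv_i^T=I_k$, and in particular $|v_{ij}|\le1$. Lemma \ref{lem:moments}(iii), followed by taking the trace in Lemma \ref{lem:moments}(i), gives
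$$
\sum_j\sum_iv_{ij}^4\le\sum_i\|v_i\|^4\le O_P(1)\sum_i(1+|u_i|)^4\|\phi_i\|^4=O_P(k\rho).
$$
Hence the set $K=\{j:\sum_iv_{ij}^4\le\sqrt\rho\}$ satisfies $|K|/k=1-O_P(\sqrt\rho)$. Given the data, apply Lemma \ref{lem:clt} in dimension $|K|$ to the vectors $(\eta_iv_{ij})_{j\in K}$. Discarding coordinates can only lower the maximum, so
$$
\PP\Big(\Big\|\sum_i\eta_iv_i\Big\|_\infty\le t_b\ \Big|\ \text{data}\Big)\le H(t_b)^{|K|}+o_P(1)=b+o_P(1).
$$
Therefore $\PP(\sqrt n\,cv>t_b)\to1$. Combine this with Lemma \ref{lem:student} and $t_b-t_a\gtrsim L^{-1/2}$, and let $a\uparrow1-\alpha$. We obtain
\begin{equation}\label{eq:slack}
\liminf_{n\to\infty}\PP(T+\zeta_n\le\sqrt n\,cv)\ge1-\alpha\qquad\text{for every }\zeta_n=o_P(L^{-1/2}).
\end{equation}

\emph{Step 2: truncation.} Fix $M\ge1$, let $\tau=Mn^{1/\nu}$, and define
$$
\gamma=Q^{-1}E[p(X)u1\{|u|>\tau\}],\qquad u'=u1\{|u|\le\tau\}+p(X)^T\gamma.
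$$
Then $E[p(X)u']=0$. Assumption \ref{as:main}(b) gives $E[|u|^r1\{|u|>\tau\}\mid X]\lesssim\tau^{r-\nu}$ for $r=0,1,2$. Since $E|z^Tp(X)|\lesssim1$ for unit vectors $z$, the case $r=1$ yields $\|\gamma\|\lesssim n^{1/\nu-1}$. Thus $|p(X)^T\gamma|\le\xi_k\|\gamma\|\lesssim n^{-1/2}$. The case $r=2$ now shows that $E[(u'-u)^2\mid X]\to0$ uniformly, so replacing $u$ by $u'$ changes $\Omega$ by $o(1)$ in norm. Consequently, the model $Y'=p(X)^T\bar\beta+u'$ satisfies Assumption \ref{as:main} and \eqref{eq:bounded} for large $n$. We mark its statistics with primes.

By the case $r=0$, the event $\{\max_i|u_i|\le\tau\}$ has probability at least $1-CM^{-\nu}$, with $C$ independent of $M$. On this event $Y_i'=Y_i+p(X_i)^T\gamma$ for all $i$, so the two samples have the same residuals. It follows that $\hat\Omega'=\hat\Omega$, $cv'=cv$ and $S'=S+\sqrt n\,\hat Q\gamma$. Hence $T\le T'+\zeta_n$ on this event, where
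$$
\zeta_n=\sqrt n\,\|(\hat\Omega')^{-1/2}\hat Q\gamma\|=O_P(n^{1/\nu-1/2})=o_P(L^{-1/2}).
$$
Applying \eqref{eq:slack} to the primed model gives $\liminf\PP(T\le\sqrt n\,cv)\ge1-\alpha-CM^{-\nu}$. Let $M\to\infty$.
\end{proof}

\section{Proofs for the Auxiliary Lemmas}\label{app:lemmas}

Each of the three proofs uses the following consequence of Taylor's formula: for a centered random variable $y$,
\begin{equation}\label{eq:mgf}
E[e^y]\le\exp\big(\tfrac12E[y^2]+E[|y|^3e^{|y|}]\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:clt}}

\begin{proof}
Consider any sequence of admissible dimensions and vectors. Let $g_1,\dots,g_n$ be independent centered Gaussian vectors, independent of the $v_i$, with $E[g_ig_i^T]=E[v_iv_i^T]$. Fix $0<a<b<1$ and write $t=t_a$. By \eqref{eq:quantile}, there is a smooth $f:\mathbb R\to[0,1]$ that equals one on $[-t,t]$, vanishes outside $[-t_b,t_b]$, and satisfies $|f^{(r)}|\lesssim L^{r/2}$ for $r\le3$. With $F(z)=\prod_jf(z_j)$, we will show that
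\begin{equation}\label{eq:swap}
EF\Big(\sum_iv_i\Big)-EF\Big(\sum_ig_i\Big)\to0.
\end{equation}
The second expectation lies in $[a,b]$. So \eqref{eq:swap} gives $\limsup\PP(\|\sum_iv_i\|_\infty\le t_a)\le b$ and $\liminf\PP(\|\sum_iv_i\|_\infty\le t_b)\ge a$. As $a<b$ are arbitrary, the lemma follows by monotonicity of distribution functions.

Define
$$
\Gamma=\max_j\sum_iE\big[|v_{ij}|^3e^{3t|v_{ij}|}+|g_{ij}|^3e^{3t|g_{ij}|}\big].
$$
By Cauchy--Schwarz, $\sum_iE|v_{ij}|^3\lesssim n^{-c/2}$. Since $t\lesssim\sqrt{\log n}$ and $E[g_{ij}^2]\lesssim n^{-c/2}$, each Gaussian term is at most a constant times $(E[v_{ij}^2])^{3/2}\le E|v_{ij}|^3$. Hence $\Gamma\lesssim e^{3Ct}n^{-c/2}=n^{-c/2+o(1)}$.

Put $D_i=\sum_{i'<i}g_{i'}+\sum_{i'>i}v_{i'}$. The difference in \eqref{eq:swap} equals $\sum_iE[F(D_i+v_i)-F(D_i+g_i)]$. On expanding around $D_i$, the terms of order at most two cancel. The difference is therefore bounded in absolute value by
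\begin{equation}\label{eq:taylor}
\sum_{j_1,j_2,j_3}\ \sum_i\sum_{y\in\{v_i,g_i\}}E\Big[|y_{j_1}y_{j_2}y_{j_3}|\sup_{0\le s\le1}|\partial_{j_1j_2j_3}F(D_i+sy)|\Big].
\end{equation}
Fix a triple, and let $J=\{j_1,j_2,j_3\}$ be its set of distinct values. The derivative $\partial_{j_1j_2j_3}F(z)$ vanishes unless $|z_j|\ge t$ for all $j\in J$. So the supremum in \eqref{eq:taylor} is at most a constant times
$$
L^{3/2}\prod_{j\in J}e^{t|D_{ij}|-t^2}\prod_{j\in J}e^{t|y_j|}.
$$
For each choice of signs, $\sum_{j\in J}\pm D_{ij}$ has variance at most $|J|$. Apply \eqref{eq:mgf} to each of its independent summands, multiplied by $t$, and add over the at most eight choices of signs. Together with \eqref{eq:quantile}, this gives
$$
E\prod_{j\in J}e^{t|D_{ij}|-t^2}\le8\exp\big(-|J|t^2/2+O(t^3\Gamma)\big)\lesssim L^{3/2}k^{-|J|}.
$$
Moreover, $y$ is independent of $D_i$, and $|y_{j_1}y_{j_2}y_{j_3}|\prod_{j\in J}e^{t|y_j|}\le\sum_{j\in J}|y_j|^3e^{3t|y_j|}$. The triple thus contributes $O(L^3k^{-|J|}\Gamma)$ to \eqref{eq:taylor}. There are at most $3k^r$ triples with $|J|=r$, so \eqref{eq:taylor} is $O(L^3\Gamma)=o(1)$.
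\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}

\begin{proof}
Assumption \ref{as:main} and \eqref{eq:bounded} give, for fixed $r>0$,
\begin{equation}\label{eq:basic}
E[(1+|u|)^r\mid X]\lesssim1+n^{r/\nu-1},\qquad (\xi_k^2/n)\,n^{2/\nu}\lesssim1/L.
\end{equation}

(i) The bound $\|\psi_i\|\lesssim1$ follows from \eqref{eq:bounded} and the second relation in \eqref{eq:basic}. The norm of the matrix is at most a constant times $(1+n^{4/\nu-1})(\xi_k^2/n)\|Q\|\lesssim\rho$.

(ii) For nonrandom $z$ with $\|z\|\lesssim1$, the variables $z^T\psi_i$ are centered and bounded. So \eqref{eq:mgf} gives $E[e^{\pm z^TS_N}]\le e^{Cz^T\Omega z}\lesssim1$. Condition on observation $i$, and apply this to $N\setminus\{i\}$ with $z=B^T\phi_i/\|\phi_i\|$, taking $z=0$ if $\phi_i=0$. The omitted summand is bounded. We conclude that
$$
\phi_i^TBS_N=\|\phi_i\|\,y_i\qquad\text{with}\qquad E[e^{|y_i|}\mid X_i,Y_i]\lesssim1.
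$$
The two claims follow from $\sum_iE\|\phi_i\|^4\le\rho\tr Q\lesssim1$ and $E\max_i|y_i|\le\log\sum_iE[e^{|y_i|}]\lesssim\log n$.

(iii) Let $z_i=\phi_i$ for all $i$, or $z_i=\psi_i$ for all $i$, and put $W_i=z_iz_i^T-E[z_iz_i^T]$. Since $0\preceq E[W_1^2]\preceq E[\|z_1\|^2z_1z_1^T]$, part (i) gives $\|nE[W_1^2]\|\lesssim\rho$. The triangle and Jensen inequalities for the Schatten $4$-norm give $E\tr W_1^4\le16E\|z_1\|^8$. In the expansion of $E\tr(\sum_iW_i)^4$, a term vanishes if some index occurs exactly once. Using $\tr(ABAB)\le\tr(A^2B^2)$ for symmetric $A$ and $B$, we get
\begin{equation}\label{eq:trace}
E\Big\|\sum_iW_i\Big\|^4\le nE\tr W_1^4+3\tr\big\{(nE[W_1^2])^2\big\}\lesssim nE\|z_1\|^8+k\rho^2.
\end{equation}
For $z_i=\phi_i$, the right side is $O(k\rho^2)=O(\rho)$, which proves the claim for $\hat Q$. For $z_i=\psi_i$, \eqref{eq:basic} gives
$$
nE\|\psi_1\|^8\lesssim k(\xi_k^2/n)^3(1+n^{8/\nu-1})\lesssim k\rho^3+k\rho/L^3.
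$$
The right side of \eqref{eq:trace} is then $O(k\rho/L^3)$. This is $o(L^{-2})$, because $k\rho/L\lesssim\min\{1/L,k\rho\}\to0$. The claim for $\tilde\Omega$ follows.

Next, $E\|S\|^2=\tr\Omega\lesssim1/\rho$, so
\begin{equation}\label{eq:d}
e_i=\phi_i^TQ^{-1}S+\phi_i^Td,\qquad d=(\hat Q^{-1}-Q^{-1})S,\qquad\|d\|=O_P(\rho^{-1/4}).
\end{equation}
By (ii), $\max_i|e_i|=O_P(\sqrt\rho\log n+\rho^{1/4})=O_P(\rho^{1/4})$. Finally, $|\hat u_i^2-u_i^2|\le|e_i|(u_i^2+1+|e_i|)$ implies
\[
\|\hat\Omega-\tilde\Omega\|\le\max_i|e_i|\,\big\{\|\tilde\Omega\|+(1+\max_i|e_i|)\|\hat Q\|\big\}=O_P(\rho^{1/4}).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:student}}

\begin{proof}
By Lemma \ref{lem:moments}(i), the vectors $v_i=\Omega^{-1/2}\psi_i$ are bounded and satisfy $\max_j\sum_iE[v_{ij}^4]\lesssim\rho$. Lemma \ref{lem:clt} gives the first claim. With \eqref{eq:quantile}, it also gives $\|Z\|_\infty=\lambda+O_P(1)$, where $\lambda=\sqrt{2L}$.

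If $k$ is bounded, then $R=o_P(1)$ by Lemma \ref{lem:moments}(iii), which proves the second claim. Arguing along subsequences, we may thus assume that $k\to\infty$. Partition $\{1,\dots,n\}$ into nonrandom blocks $N_1,\dots,N_4$ whose sizes differ by at most one. We will construct vectors $R_1,\dots,R_4$, where $R_\ell$ is a function of the observations outside $N_\ell$, such that
\begin{equation}\label{eq:split}
\|R_\ell\|=O_P(1),\qquad\|R-(R_1+\dots+R_4)\|=o_P(L^{-1/2}).
\end{equation}

\emph{Step 1: \eqref{eq:split} implies the claim.} Let $J_\ell=\{j:|R_{\ell j}|>1/L\}$ and $J=\bigcup_\ell J_\ell$. Then $|J_\ell|=O_P(L^2)$, and the coordinates of $R$ outside $J$ are uniformly $o_P(L^{-1/2})$. It suffices to show that, with probability tending to one, neither $\|Z\|_\infty$ nor $\|Z+R\|_\infty$ is attained in $J$.

Write $Z^N=\Omega^{-1/2}S_N$. Since $\sum_iE|v_{ij}|^3\lesssim\sqrt\rho$ and $\lambda^3e^{C\lambda}\sqrt\rho\to0$, inequality \eqref{eq:mgf} gives
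$$
E[e^{tZ^N_j}]\lesssim e^{t^2|N|/(2n)}\qquad\text{for }|t|\le\lambda.
$$
Take $t=\pm\lambda$ for $N=N_\ell^c$. For $N=N_\ell$, take $t=\pm1$ and use the independence of $Z^{N_\ell}$ and $J_\ell$. Markov's inequality and a union bound yield
\begin{align*}
\PP\big(\|Z^{N_\ell^c}\|_\infty>0.9\lambda\big)&\lesssim k\cdot k^{3/4}\cdot k^{-1.8}\to0,\\
\PP\Big(\max_{j\in J_\ell}|Z^{N_\ell}_j|>0.05\lambda\ \Big|\ J_\ell\Big)&\lesssim|J_\ell|\,e^{-0.05\lambda}=o_P(1).
\end{align*}
Thus $\max_{j\in J}|Z_j|\le0.95\lambda$ with probability tending to one. Since $\|Z\|_\infty=\lambda+O_P(1)$, $\|R\|=O_P(1)$ and $\lambda\to\infty$, both maxima are attained outside $J$ with probability tending to one.

\emph{Step 2: proof of \eqref{eq:split}.} Let $\mu$ be the probability measure on $(0,1)$ with density $1/(\pi\sqrt{s(1-s)})$. For $x>0$, we have $x^{-1/2}=\int(sx+1-s)^{-1}d\mu(s)$. Put $G=(s\Omega+(1-s)I_k)^{-1}$, define $\hat G$ likewise from $\hat\Omega$, and let $\Delta=\hat\Omega-\Omega$. Then $\hat G-G=-s\hat G\Delta G$. The spectral theorem and Lemma \ref{lem:moments}(iii) give
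\begin{equation}\label{eq:resolvent}
R=-\int s\hat G\Delta GS\,d\mu,\qquad\sup_s\|G\|\lesssim1,\qquad\sup_s\|\hat G-G\|=o_P(L^{-1/2}).
\end{equation}
Let $W_i=\psi_i\psi_i^T-\Omega/n$. Expanding $\hat u_i^2=(u_i-e_i)^2$ and using \eqref{eq:d}, we obtain the identity
\begin{equation}\label{eq:expand}
\Delta GS=\sum_{\ell,m=1}^4U_{\ell m}-2\sum_{\ell,m,r=1}^4V_{\ell mr}+\varepsilon,
\end{equation}
where
\begin{gather*}
U_{\ell m}=\sum_{i\in N_\ell}\sum_{i'\in N_m}W_iG\psi_{i'},\qquad
V_{\ell mr}=\sum_{i\in N_\ell}(\phi_i^TQ^{-1}S_{N_m})(\phi_i^TGS_{N_r})\psi_i,\\
\varepsilon=\sum_i(\phi_i^TGS)\big\{e_i^2\phi_i-2(\phi_i^Td)\psi_i\big\}.
\end{gather*}
We bound these terms with the inequality
\begin{equation}\label{eq:bessel}
\Big\|\sum_ic_iz_i\Big\|^2\le\Big\|\sum_iz_iz_i^T\Big\|\sum_ic_i^2.
\end{equation}
For $z_i=\phi_i$ or $z_i=\psi_i$, the first factor on the right is $\|\hat Q\|$ or $\|\tilde\Omega\|$, which is $O_P(1)$ and does not depend on $s$. All moment bounds below are uniform in $s$, so they can be integrated against $\mu$.

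\emph{The term $\varepsilon$.} Both $\sum_ie_i^4\le(\max_ie_i^2)\,S^T\hat Q^{-1}S$ and $\sum_i(\phi_i^Td)^2=d^T\hat Qd$ are $O_P(\rho^{-1/2})$. By \eqref{eq:bessel} and Lemma \ref{lem:moments}(ii),
$$
\int\|\varepsilon\|\,d\mu\le O_P(\rho^{-1/4})\int\max_i|\phi_i^TGS|\,d\mu=O_P(\rho^{1/4}\log n)=o_P(L^{-1/2}).
$$

\emph{The terms $V_{\ell mr}$.} By Cauchy--Schwarz and Lemma \ref{lem:moments}(ii), the sum of the squared coefficients of the $\psi_i$ has bounded expectation. So \eqref{eq:bessel} gives $\int\|V_{\ell mr}\|\,d\mu=O_P(1)$.

\emph{The terms $U_{\ell m}$.} Both $W_i$ and $\psi_i$ are centered. Hence two summands with $i\ne i'$ are orthogonal in $L^2$ unless they have the same unordered pair of indices. The expected squared norm of the sum over $i\ne i'$ is therefore at most
$$
2n^2E\|W_1G\psi_2\|^2=2nE\tr(W_1G\Omega GW_1)\lesssim nE\|\psi_1\|^4\lesssim k\rho\lesssim1.
$$
The summands with $i=i'$ occur only if $\ell=m$, and they add up to
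$$
\sum_{i\in N_\ell}(\psi_i^TG\psi_i)\psi_i-\Omega GS_{N_\ell}/n.
$$
By \eqref{eq:bessel}, the norm of this vector is at most a constant times $(\|\tilde\Omega\|\sum_i\|\psi_i\|^4)^{1/2}+\|S_{N_\ell}\|/n=O_P(1)$. Thus $\int\|U_{\ell m}\|\,d\mu=O_P(1)$.

These bounds give $\int\|\Delta GS\|\,d\mu=O_P(1)$. In \eqref{eq:resolvent} we may therefore replace $\hat G$ by $G$, insert \eqref{eq:expand} and drop $\varepsilon$, at a total cost of $o_P(L^{-1/2})$ in norm. What remains is the sum of the finitely many vectors
$$
-\int sGU_{\ell m}\,d\mu\qquad\text{and}\qquad2\int sGV_{\ell mr}\,d\mu.
$$
Each has norm $O_P(1)$ and involves at most three blocks. Assign each vector to a block that it does not involve, and let $R_\ell$ be the sum of those assigned to $N_\ell$. This proves \eqref{eq:split}.
\end{proof}

\end{document}
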